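# Missing Responses Can Restore the Root-n Rate of the Kernel Partial Linear Estimator for Spatial Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether the kernel estimator of the slope in semi-functional partial linear regression can converge faster when responses are missing at random (MAR) than when the sample is complete. The curves and errors are weakly dependent random fields, the scalar covariates are i.i.d. and independent of both, and the bandwidth tends to zero subject to an entropy condition. For Brownian curves, a nonzero linear functional component and a dyadic bandwidth of order $(\log n)^{-1/2}$, the complete-data error exceeds $n^{-1/2+c}$ with probability tending to one. Yet one fixed MAR mechanism, with an arbitrarily small missing rate, makes the same estimator root-$n$ normal. We also locate the onset of the complete-data failure. For Gaussian curves with eigenvalues $e^{-a\sqrt k}$, root-$n$ normality holds uniformly over $\kappa$-Hölder components if $\kappa a^2>\pi^2/9-4\log^2\frac{1+\sqrt5}{2}$, and this uniformity fails under the reverse strict inequality.

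**Keywords:** missing at random data; functional data analysis; spatial data; kernel regression; hubs; asymptotic normality

**MSC:** 62G08; 62G20; 62R10; 62M30

## 1. Introduction

Monitoring networks often record a curve and a few scalar measurements at each site, and some responses are lost. A standard tool for such data is the semi-functional partial linear regression (SFPLR) model of [1],
$$Y=X^T\beta+m(Z)+\varepsilon ,$$
where $Z$ is the curve and $m$ is unknown. The slope $\beta$ is usually estimated by the kernel method of [2,3]. Its root-$n$ normality was studied for independent data with MAR responses in [4], and for complete spatial data in [5]. Benchikh, Almanjahie, Fetitah and Attouch [6] combine the two settings.

The simulations of [6] take the complete sample as a benchmark and measure how closely the MAR estimator approaches it. We ask whether this benchmark can be beaten. *Can the same estimator, with the same bandwidth, converge faster because some responses are missing?* By the transfer principle [7], a complete-case statistic for independent data behaves like the full-data statistic under a different design law. A gain in rate therefore requires that a small change in this law alter the order of the error.

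We show that this happens for Gaussian curves. We take $X$ independent of $Z$, which removes the familiar obstacle of smoothing bias. A second obstacle remains: a few curves receive most of the kernel weight and inflate the variance. Removing their responses repairs the estimator.

The total weight received by an observation is a classical quantity. It appears in Stone's domination condition [8], in the variance of matching estimators [9], and in the study of hubs [10]. Its population versions are the conjugate function of Aldaz [11] and the neighbor-selection density of [12]. Preiss [13] discovered that small Gaussian balls can concentrate on a set of small measure. Recently, Wang et al. [14, Theorem D] proved that Gaussian ball averages are uniformly bounded on $L^2$ exactly when the dyadic intervals contain boundedly many eigenvalues. Our first lower bound quantifies this phenomenon. The threshold for $\beta$ turns out to be different, since the eigenvalue counts may grow linearly.

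Trimming is also known to improve treatment-effect estimates under poor overlap, at the price of changing the estimand [15]. Here the estimand is unchanged and the errors are homoscedastic. To our knowledge, the gain in rate from a MAR mechanism and the spectral threshold are new.

Section 2 presents the model and Section 3 the hypotheses. The results are stated in Section 4 and proved in Section 5. Section 6 gives a deletion rule that can be computed from the sample.

## 2. The model and its estimator

Let $\mathcal I_n\subset\mathbb Z^N$ be a rectangle containing $n$ sites, and let
$$Y_i=X_i^T\beta+m(Z_i)+\varepsilon_i,\qquad i\in\mathcal I_n .$$
The curves have law $\mu$ on a separable semi-metric space $(\mathcal F,d)$, where $d$ satisfies the triangle inequality. Closed balls are denoted by $B(z,r)$. We put $\delta_i=1$ if $Y_i$ is observed and $\delta_i=0$ otherwise, and set $\mathcal O=\{i\in\mathcal I_n:\delta_i=1\}$.

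With $K_h(z,y)=K(d(z,y)/h)$, define for $i,j\in\mathcal O$
$$g_i=\sum_{j\in\mathcal O}K_h(Z_i,Z_j),\qquad w_{ij}=\frac{K_h(Z_i,Z_j)}{g_i},\qquad W=(w_{ij}),\qquad Q=(I-W)^T(I-W).$$
Bold letters denote arrays indexed by $\mathcal O$. The estimator of [6, equation (9)] is
$$\hat\beta=(\mathbf X^TQ\mathbf X)^{-1}\mathbf X^TQ\mathbf Y. \tag{1}$$

## 3. Notations and Hypotheses

Write $\ell=\log(1/h)$, and define $H=H(h)>1$ by
$$e^{H}=3\inf\sum_{\mathcal C}\mu(\mathcal C)^{1/4}.$$
The infimum runs over countable Borel partitions of $\mathcal F$ into cells $\mathcal C$ of diameter at most $h/2$. The letters $c,C$ denote positive constants independent of $n$.

**(H1)** The fields $X$, $\varepsilon$ and $(Z,\delta)$ are independent. The $X_i$ are i.i.d. with invertible covariance matrix $\Sigma$, and their first coordinate has a bounded density. The field $\varepsilon$ is stationary, centered and $\alpha$-mixing, with variance $\sigma^2>0$ and absolutely summable covariances.

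**(H2)** The field $Z$ is stationary, and $\sum_{k\in\mathbb Z^N}\vartheta(|k|/2)<\infty$. Here $\vartheta(r)$ is the supremum, over sites with $\operatorname{dist}(j,\{i,k\})\ge r$, of the total variation distance between the law of $(Z_j,(Z_i,Z_k))$ and the product of its two marginals. Given $Z$, the $\delta_i$ are independent Bernoulli variables with parameters $p(Z_i)$. The function $p$ does not depend on $n$, and $\bar p=\int p\,d\mu>0$.

**(H3)** The kernel $K$ is nonincreasing, $K(0)=1$, $K=0$ on $(1,\infty)$, and $K(u)\ge c(1-u)$ on $[0,1]$.

**(H4)** For a fixed $\kappa\in(0,1]$, $|m(z)-m(y)|\le d(z,y)^\kappa$. The function $m$ may depend on $n$.

**(H5)** The bandwidth $h=h_n$ tends to zero, and $H(h)\le(\log n)/16$.

Some results use one of two Gaussian hypotheses.

**(G)** $\mathcal F$ is an infinite-dimensional Hilbert space with its norm distance. The law $\mu$ is centered Gaussian, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ satisfying $\lambda_k=O(k^{-\alpha})$ for some $\alpha>1$.

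**(G$_\alpha$)** Hypothesis (G) holds and $k^\alpha\lambda_k$ has a positive limit.

Under (G), $z_k$ is the $k$th coordinate of $z$ in the eigenbasis, and
$$\mathcal B_l=\{k:2^{-l-1}<\lambda_k\le2^{-l}\},\qquad \nu_l=\#\mathcal B_l .$$

**Comments on the assumptions**

Hypotheses (H1) and (H2) imply the MAR condition of [6], and $p\equiv1$ gives complete data. The mixing condition in (H2) is of absolute-regularity type. It holds, for example, for finite moving averages of independent curves. Hypothesis (H3) covers the uniform, triangular and quadratic kernels. Since $m$ may vary with $n$, our positive results are uniform over the Hölder ball.

Hypothesis (H5) plays the role of the polynomial lower bound (H10) of [6] on the small ball probability $\phi(h)$. For infinite-dimensional Gaussian curves, that bound forces $h\ge n^{-o(1)}$, which excludes the further condition $nh^\kappa\phi(h)/\log n\to0$ of [6]. Our Gaussian results thus concern designs that [6] does not cover.

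## 4. Theoretical results

The expected limit law is
$$\sqrt n(\hat\beta-\beta)\xrightarrow{D}\mathcal N\big(0,\ \sigma^2\Sigma^{-1}/\bar p\big). \tag{2}$$
The first result shows that it can fail, with complete data and under ordinary MAR mechanisms.

**Theorem 1.** *Assume (H1)–(H3), (H5), (G) and $\nu_l/l\to\infty$. Then $h^{s}\sqrt n\,|\hat\beta-\beta|\to\infty$ in probability for every $s>0$:*

*(a) if $p$ is constant, for every fixed $m(z)=\langle\theta,z\rangle$ with $0<|\theta|\le1$;*

*(b) if $p\ge p_0>0$ on some nonempty open set, for a suitable sequence $m=m_n$ satisfying (H4).*

*Under (G$_\alpha$), in both cases, $\sqrt n\,|\hat\beta-\beta|\ge\exp(ch^{-2/(\alpha-1)})$ with probability tending to one.*

The second result shows that linear growth of $\nu_l$ is the boundary, and gives the critical constant. Put
$$\Theta=\frac{\pi^2}{9}-4\log^2\frac{1+\sqrt5}{2}=0.1703\ldots$$

**Theorem 2.** *Assume (H1)–(H5) and (G), with $p$ constant.*

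*(a) If $\nu_l/l\to0$, then (2) holds.*

*(b) If $\lambda_k=e^{-a\sqrt k}$ and $\kappa a^2>\Theta$, then (2) holds.*

*(c) If $\lambda_k=e^{-a\sqrt k}$ and $\kappa a^2<\Theta$, then*
$$\frac{\log(\sqrt n\,|\hat\beta-\beta|)}{\ell}\le\frac{\Theta}{a^2}-\kappa+o_P(1),$$
*with equality for a suitable sequence $m=m_n$ satisfying (H4).*

The third result constructs a helpful MAR mechanism. Its first part needs no Gaussian structure.

**Theorem 3.** *Suppose that (H3) holds and that $H(h)<\infty$ for all $h>0$. For each $\eta\in(0,1)$ there is a Borel set $A$, depending only on $(\mu,d,K,\eta)$, with $\mu(A)\ge1-\eta$ and the following properties. Assume (H1)–(H5) with $p=1_A$ and $h_n\in\{2^{-l}:l\ge1\}$.*

*(a) We have $\sqrt n\,|\hat\beta-\beta|=O_P(1+h^\kappa\ell\sqrt H)$. If $h^{\kappa}\ell\sqrt H\to0$, then (2) holds.*

*(b) Under (G$_\alpha$) with $\alpha>3/2$ and $\kappa=1$, (2) holds.*

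Brownian motion in $L^2[0,1]$ satisfies (G$_2$). By Lemma 4 below, it admits dyadic bandwidths $h\asymp(\log n)^{-1/2}$ satisfying (H5). Theorems 1(a) and 3(b) therefore answer our question.

**Corollary.** *Assume (H1)–(H3), with Brownian curves, $m(z)=\int_0^1z(s)\,ds$ and such a bandwidth. With complete data, $|\hat\beta-\beta|\ge n^{-1/2+c}$ with probability tending to one. For every $\eta\in(0,1)$, a fixed MAR mechanism with missing rate at most $\eta$ gives (2).*

By Theorem 1(b), a mechanism that works uniformly over the Lipschitz ball in this example cannot be continuous and positive at any point. In particular, the continuity hypothesis (H9) of [6] excludes it.

These statements concern the estimator (1). Deleting responses creates no information about $\beta$.

## 5. Proof

We use the following standard Gaussian facts (see [16]).

- Gaussian measures are log-concave.
- A centered Gaussian measure gives a shifted ball no more mass than the centered ball (Anderson's inequality).
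- If the covariance is at most $vI$, a 1-Lipschitz function deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2v)}$.

We also use Bernstein's inequality. A sum of independent $\chi^2_1$ variables, with weights in $[0,2]$ totaling at most $M$, deviates from its mean by more than $s$ with probability at most $2e^{-c\min(s^2/M,s)}$.

Let $\mu_p=p\mu$ and $\omega=e^{-4H}$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu_p)$. Define
$$D(z)=\int K_h(z,y)\mu_p(dy),\qquad P(z,dy)=\frac{K_h(z,y)\mu_p(dy)}{D(z)},\qquad Sf(z)=\int f(y)P(z,dy).$$
Put $b=m-Sm$, with $b=0$ where $D=0$, so that $|b|\le h^\kappa$. The regularized column sums are
$$\Gamma(y)=\int\frac{K_h(z,y)}{\omega+D(z)}\mu_p(dz),\qquad \Gamma_b(y)=\int\frac{K_h(z,y)|b(z)|}{\omega+D(z)}\mu_p(dz)\le h^\kappa\Gamma(y).$$
Hypotheses (H1)–(H5) are in force throughout, and $n$ is large.

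**Lemma 1.**

*(a) For $s>0$, $\mu_p\{D\le s\}\le Cs^{3/4}e^H$ and $\mu\{z:\mu(B(z,h/2))\le s\}\le s^{3/4}e^H$.*

*(b) For any random set $\mathcal O\subset\mathcal I_n$, $\mathbb E\sum_{i\in\mathcal O}g_i^{-3/4}\le Cn^{1/4}e^H$. Hence $\|W\|_F^2=O_P(n^{5/16})$ in Frobenius norm.*

*(c) For every site $i$ and every measurable $f$ with $|f|\le1$,*
$$\mathbb E\Big(\frac1n\sum_j\delta_jf(Z_i,Z_j)-\int f(Z_i,y)\mu_p(dy)\Big)^2\le \frac Cn .$$

**Proof.** Take a partition with $\sum\mu(\mathcal C)^{1/4}\le e^H$. Within a cell, $K_h\ge K(1/2)>0$. Thus $\int D^{-3/4}d\mu_p\le Ce^H$, and similarly $\int\mu(B(z,h/2))^{-3/4}\mu(dz)\le e^H$. Markov's inequality gives (a).

If $n_{\mathcal C}$ counts the curves in $\mathcal C$, then $\sum g_i^{-3/4}\le C\sum n_{\mathcal C}^{1/4}$, and Jensen's inequality bounds the mean. Since $g_i\ge1$ and $\sum_jw_{ij}^2\le1/g_i$, (b) follows.

For (c), let $\xi_j=\delta_jf(Z_i,Z_j)-\int f(Z_i,y)\mu_p(dy)$. Given $j\ne k$, we may exchange them so that $\operatorname{dist}(j,\{i,k\})\ge|j-k|/2$. Replacing $(Z_j,\delta_j)$ by an independent copy makes $\mathbb E\xi_j\xi_k$ vanish. Hence $|\mathbb E\xi_j\xi_k|\le8\vartheta(|j-k|/2)$, and we sum over $j,k$. ∎

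The behavior of $\hat\beta$ is governed by $R_n=|Q\mathbf m|/\sqrt n$, where $\mathbf m=(m(Z_i))_{i\in\mathcal O}$.

**Lemma 2.** *Let $\mathcal O$ be any random set such that $(Z,\mathcal O)$ is independent of $(X,\varepsilon)$ and $\mathbb P(\#\mathcal O\ge cn)\to1$.*

*(a) $\sqrt n\,|\hat\beta-\beta|=O_P(1+R_n)$.*

*(b) If $R_n=o_P(1)$, then $\sqrt{\#\mathcal O}\,(\hat\beta-\beta)\xrightarrow{D}\mathcal N(0,\sigma^2\Sigma^{-1})$.*

*(c) If $a_n\ge1$ and $R_n/a_n\to\infty$ in probability, then $\sqrt n\,|\hat\beta-\beta|/a_n\to\infty$ in probability.*

**Proof.** The rows of $W$ sum to one, so we may center $X$. Given $(Z,\mathcal O)$, the mean of $\|W\mathbf X\|_F^2$ is $\operatorname{tr}\Sigma\,\|W\|_F^2=o_P(n)$. Hence $\mathbf X^TQ\mathbf X/\#\mathcal O\to\Sigma$ in probability. The conditional mean of $|(Q-I)\boldsymbol\varepsilon|^2$ is at most $C(2\|W\|_F+\|W\|_F^2)^2=o_P(n)$. Therefore
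$$\mathbf X^TQ\mathbf X(\hat\beta-\beta)=\mathbf X^Tv,\qquad v=Q(\mathbf m+\boldsymbol\varepsilon),\qquad |v-\boldsymbol\varepsilon-Q\mathbf m|=o_P(\sqrt n).$$
Any vector $u$ independent of $X$ satisfies $|\mathbf X^Tu|=O_P(|u|)$. This proves (a).

Truncation and mixing give $|\boldsymbol\varepsilon|^2/\#\mathcal O\to\sigma^2$ in probability, and $\max_i\varepsilon_i^2=o_P(n)$. Lindeberg's theorem, applied to $\mathbf X^T\boldsymbol\varepsilon$ given $(\varepsilon,\mathcal O)$, proves (b).

If independent variables have densities bounded by $M$, their linear combination with a unit coefficient vector has density bounded by $\sqrt2M$ [17, Theorem 1.2]. Thus $\mathbb P(|\mathbf X^Tv|<s|v|)\le Cs$. Since $|v|/\sqrt n\ge R_n-O_P(1)$, (c) follows. ∎

Under (H2), Lemma 1(c) gives $\#\mathcal O/n\to\bar p$. Thus $R_n=o_P(1)$ implies (2).

**Lemma 3.**

*(a) $R_n=O_P(h^\kappa+\|\Gamma_b\|)$.*

*(b) For bounded functions $f=f_n$,*
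$$|\langle b,f-Sf\rangle|\le R_n\,O_P(\|f\|)+O_P(n^{-1/6}\|f\|_\infty).$$

**Proof.** (a) Put $\hat b=(I-W)\mathbf m$. Then $|\hat b_i|\le h^\kappa$ and $Q\mathbf m=\hat b-W^T\hat b$. The rows with $g_i\le\omega n$ contribute to $W^T\hat b$ a vector of norm at most
$$h^\kappa\sum_{g_i\le\omega n}g_i^{-1/2}\le h^\kappa(\omega n)^{1/4}\sum_ig_i^{-3/4}=O_P(h^\kappa\sqrt n).$$

For the other rows, let $\hat D_i=g_i/n$ and $F(u,x)=|u|/(\omega+x)^2$. Then
$$w_{ij}|\hat b_i|\le\frac4nK_h(Z_i,Z_j)\,F(\hat D_i\hat b_i,\hat D_i).$$
On the convex set $\{|u|\le h^\kappa x\}$,
$$|F(u,x)-F(u',x')|\le\omega^{-2}(|u-u'|+2h^\kappa|x-x'|).$$
Apply Lemma 1(c) to $\hat D_i$ and $\hat D_i\hat b_i$, and note that $\omega^{-2}\le\sqrt n$. The contribution of these rows to coordinate $j$ is then at most
$$\frac4n\sum_i\delta_i\frac{K_h(Z_i,Z_j)|b(Z_i)|}{\omega+D(Z_i)}+O_P(h^\kappa),$$
with the same remainder for all $j$. By Lemma 1(c) again, the first term differs from $4\Gamma_b(Z_j)$ by $O(h^\kappa)$ in $L^2$. Summing squares over $j\in\mathcal O$ proves (a).

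(b) Suppose $|\varphi(z,y)|\le1$ whenever $d(z,y)\le h$. Use Lemma 1(c) on $\{D(Z_i)>n^{-1/3}\}$ and Lemma 1(a) on its complement. This gives
$$\mathbb E\,\delta_i\Big|\sum_jw_{ij}\varphi(Z_i,Z_j)-\int\varphi(Z_i,y)P(Z_i,dy)\Big|\le Cn^{-1/6}+Cn^{-1/4}e^H\le Cn^{-1/6}.$$
Applying this to $m(z)-m(y)$ and to a multiple of $f(z)-f(y)$, and then using Lemma 1(c), we obtain
$$n^{-1}\mathbf f^TQ\mathbf m=\langle b,f-Sf\rangle+O_P(n^{-1/6}\|f\|_\infty).$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.** *Under (G), $H/\ell\to\infty$ and $H\le Ch^{-2/(\alpha-1)}$. If $\lambda_k\le Ce^{-a\sqrt k}$, then $H\le C\ell^3$.*

**Proof.** For each $q$, every cell has mass at most $C_qh^q$. Hence $e^H\ge(C_qh^q)^{-3/4}$, which gives the first claim.

Let $r=h/6$, and let $k(z)$ be the least $k\ge1$ with $\sum_{j>k}z_j^2\le r^2$. Partition the space according to $k=k(z)$ and the grid cube of side $r/\sqrt k$ containing $(z_1,\dots,z_k)$. The cells have diameter at most $3r$.

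The mass of a cell is at most the geometric mean of $P_k=\mu\{k(z)=k\}$ and the mass of its cube. Summing Gaussian tails in each coordinate gives
$$e^H\le3\sum_kP_k^{1/8}\prod_{j\le k}C\big(1+\sqrt{k\lambda_j}/r\big).$$
The products increase with $k$. If $k\ge2$ and $\sum_{j\ge k}\lambda_j\le r^2/4$, Chernoff's bound with parameter $1/(4\lambda_k)$ gives $P_k\le e^{-r^2/(8\lambda_k)}$.

Take $k_0=\lceil C_1r^{-2/(\alpha-1)}\rceil$ with $C_1$ large. For $k\ge k_0$ we have $k\lambda_j/r^2\le C(k/j)^\alpha$. The product is then at most $e^{Ck}$, and the whole term is at most $e^{-k}$. Thus $H\le Ck_0$.

In the last case take $k_0=\lceil C_1\ell^2\rceil$. The product is at most $e^{Ck(\ell+\log k)}$, and $P_k\le\exp(-e^{a\sqrt k/2})$ for $k\ge k_0$. Thus $H\le C\ell^3$. ∎

From now on, *negligible* means $O(h^s)$ for every $s$. Under (G), both $e^{-H}$ and $n^{-1/6}$ are negligible. Set
$$J=\lceil8H\rceil\le h^{-C},\qquad\Omega=\{z:\mu(B(z,h/2))\ge e^{-J}\}.$$
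Lemma 1(a) gives $\mu(\Omega^c)\le e^{-5H}$.

Let $G_t(z,dy)$ be the probability measure proportional to $e^{-t|y-z|^2/2}\mu(dy)$. Under it the coordinates are independent, with
$$y_k\sim\mathcal N\big(\rho_kz_k,\ \lambda_k(1-\rho_k)\big),\qquad\rho_k=\frac{t\lambda_k}{1+t\lambda_k}.$$

**Lemma 5.** *Assume (G), $z\in\Omega$ and $p\ge p_0>0$ on $B(z,h)$. There is $t\in\{j/h^2:j=1,\dots,2J\}$ such that*
$$P(z,\cdot)\le CJ^{3/2}G_t(z,\cdot).$$
*Moreover, for fixed $k$, $\int(y_k-z_k)^2P(z,dy)\ge ch^2J^{-4}$.*

**Proof.** The function $F(r)=\mu(B(z,r))$ is log-concave. The right derivative $s$ of $\log F$ at $h$ lies in $[0,2J/h]$. Choose $t$ in the grid with $s/h\le t\le s/h+h^{-2}$. For all $r>0$,
$$\log\frac{F(r)}{F(h)}\le1+th(r-h)=1+\frac t2(r^2-h^2)-\frac t2(r-h)^2.$$
It follows that
$$\int e^{-t|y-z|^2/2}\mu(dy)=\int_0^\infty tre^{-tr^2/2}F(r)\,dr\le C\sqrt J\,F(h)e^{-th^2/2}.$$
The slope of $\log F$ on $[3h/4,h]$ is at most $4J/h$. Hence
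$$D(z)\ge p_0K\big(1-\tfrac1{4J}\big)F\big(h-\tfrac h{4J}\big)\ge cF(h)/J.$$
Since $K_h(z,y)\le e^{t(h^2-|y-z|^2)/2}$, the domination follows.

Under $G_t$, the density of $y_k$ is at most $(t+1/\lambda_k)^{1/2}\le C\sqrt J/h$. Thus $P(z,\{|y_k-z_k|\le chJ^{-2}\})\le1/2$ for small $c$. ∎

We need one symmetry. If $p$ is constant, the density of $u=y_k-z_k$ under $P(z,\cdot)$ is $e^{-z_ku/\lambda_k}$ times an even function. Writing $\mathbb E_z$ for expectation under $P(z,\cdot)$, every odd function $\varphi$ satisfies
$$\mathbb E_z\varphi(u)=-\mathbb E_z\big[\varphi(|u|)\tanh(z_k|u|/\lambda_k)\big]. \tag{3}$$

### Proof of Theorem 1

Let $l_h$ be the largest $l$ with $\nu_l2^{-l}\ge8h^2$, and put $\Lambda=\min_{l\ge l_h}\nu_l$. Then $l_h\ge2\log_2(1/h)$, so $\Lambda/\ell\to\infty$. Under (G$_\alpha$), $\nu_l\asymp2^{l/\alpha}$ and $\Lambda\asymp h^{-2/(\alpha-1)}$. By Lemmas 2(c) and 3(b), it suffices to find $f$ with
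$$|f|\le1,\qquad\|f\|\le e^{-c\Lambda},\qquad|\langle b,f-Sf\rangle|\ge h^C. \tag{4}$$

*Step 1: a small set receives the weight.* This step is a quantitative version of the phenomenon in [13,14]. Define
$$e_l(z)=\frac1{\nu_l}\sum_{k\in\mathcal B_l}\frac{z_k^2}{\lambda_k},\qquad E=\{z:0.995\le e_l(z)\le2\text{ for all }l\ge l_h\}.$$
Let $T=\{y:\operatorname{dist}(y,E)\ge\tau\}$, where $\tau=c_1h/\sqrt J$ and $c_1$ is small. Bernstein's inequality, summed over $l\ge l_h$, gives $\mu(T)\le\mu(E^c)\le e^{-c\Lambda}$. We claim that
$$P(z,T)\ge\tfrac12\quad\text{if }z\in E\cap\Omega\text{ and }p\ge p_0\text{ on }B(z,h). \tag{5}$$

Take $t$ from Lemma 5, and suppose first that $t\le2^{l_h}$. The coordinates in $\mathcal B_{l_h}$ then have $G_t$-variance at least $2^{-l_h-2}$. By Anderson's inequality,
$$G_t(z,B(z,h))\le\mathbb P\big(\chi^2_{\nu_{l_h}}\le\nu_{l_h}/2\big),$$
which is negligible. This contradicts Lemma 5, since $P(z,B(z,h))=1$.

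We can therefore choose $l>l_h$ with $x=t2^{-l}\in[1/16,1/8)$. On $\mathcal B_l$ we have $0.47x\le\rho_k\le x$. The $G_t$-mean of $e_l(y)$ is thus at most $2x^2+1-0.47x\le0.987$.

The variable $\sqrt{\nu_le_l(y)}$ is a 1-Lipschitz function of a standard Gaussian vector. Hence $\{e_l(y)>0.99\}$ has negligible probability under $G_t(z,\cdot)$, and so also under $P(z,\cdot)$. When $e_l(y)\le0.99$,
$$\operatorname{dist}(y,E)^2\ge2^{-l-1}\nu_l\big(\sqrt{0.995}-\sqrt{0.99}\big)^2\ge c/t\ge\tau^2.$$
This proves (5).

*Step 2: case (a).* Fix $k$ with $\theta_k\ne0$, and put
$$f(y)=1_T(y)\operatorname{sgn}(y_k)1\{|y_k|\ge1\}.$$
Both $f$ and $Sf$ are odd in the $k$th coordinate. The even function $m(z)-\theta_kz_k$ therefore contributes nothing to $\langle b,f-Sf\rangle$, and we may take $m(z)=z_k$.

By (3), $b(z)$ has the sign of $z_k$. Since $h<1$, it follows that $b\,Sf\ge0$ everywhere. On $E\cap\Omega\cap\{z_k\ge2\}$, whose mass is bounded below, (5) gives $Sf\ge1/2$. On the same set, (3) and Lemma 5 give $b\ge ch^2J^{-4}$. Finally, $|\langle b,f\rangle|\le\mu(T)$ is negligible. This proves (4).

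*Step 3: case (b).* Take $m(z)=\min(1,\operatorname{dist}(z,E))$ and $f=1_T$. On $E$ we have $-b=Sm\ge\tau Sf\ge0$. If $p\ge p_0$ on $B(z_0,2r)$, then (5) gives
$$-\langle b,Sf\rangle\ge\tfrac14\tau p_0\,\mu\big(B(z_0,r)\cap E\cap\Omega\big)-\mu(E^c)\ge c\tau .$$
Again $\langle b,f\rangle$ is negligible, and (4) follows. ∎

### Proof of Theorem 2

In all three cases $\lambda_k\le Ce^{-c\sqrt k}$, so $J\le C\ell^3$. A constant $p$ affects only constant factors in the population quantities, and we compute them with $p=1$.

*Step 1: upper bounds.* The measure $\int G_t(z,\cdot)\mu(dz)$ is centered Gaussian with variances $\lambda_k(1-v_k)$, where $v_k=\rho_k(1-\rho_k)$. Its $\mu$-density $\gamma_t$ satisfies
$$\|\gamma_t\|^2=\prod_k(1-v_k^2)^{-1/2},\qquad\gamma_t\le\prod_k(1-v_k)^{-1/2}. \tag{6}$$
Lemma 5 and $\mu(\Omega^c)\le\omega$ give
$$\Gamma\le1+CJ^{3/2}\sum_{j\le2J}\gamma_{j/h^2}.$$
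Throughout this grid, $\log t=(2+o(1))\ell$.

If $\nu_l=o(l)$, then $\sum v_k^2\le C\sum_l\nu_l4^{-|l-\log_2t|}=o(\ell)$. Thus $\|\Gamma\|\le h^{-o(1)}$, and Lemmas 2 and 3 give (a).

Now let $\lambda_k=e^{-a\sqrt k}$. Then $-\log(1-v_k^2)=\psi(\log t-a\sqrt k)$, where
$$\psi(s)=-\log\frac{(\cosh s+\frac12)(\cosh s+\frac32)}{(\cosh s+1)^2}.$$
For $|\operatorname{Re}x|<\pi$ we have $\int_{\mathbb R}(\cosh s+\cos x)^{-1}ds=2x/\sin x$. Multiplying by $-\sin x$ and integrating in $x$ gives
$$\int_{\mathbb R}\log\frac{\cosh s+\cos x}{\cosh s+1}\,ds=-x^2.$$
The values $x=\pi/3$ and $x=2i\log\frac{1+\sqrt5}2$ yield $\int\psi=\Theta$. Since $\psi$ is bounded and unimodal, with exponential tails,
$$\log\|\gamma_t\|=\frac14\int_0^\infty\psi(\log t-a\sqrt x)\,dx+O(1)=\frac{\Theta}{2a^2}\log t+O(1). \tag{7}$$
Hence $R_n=O_P(h^{\kappa-\Theta/a^2-o(1)})$. This proves (b) and the inequality in (c).

*Step 2: a reverse domination.* Let $q\asymp\ell^2$ be the largest $k$ with $\lambda_k\ge2kh^2$, and set $t=q/h^2$. Write $z=(z',z'')$, where $z'$ contains the first $q$ coordinates. The set $\Omega'=\{\sum_{k\le q}z_k^2/\lambda_k\le2q\}$ has a complement of negligible mass. For $z'\in\Omega'$, the Gaussian density on $\mathbb R^q$ varies by a bounded factor on $B(z',h)$, because $h\sqrt{2q/\lambda_q}\le1$.

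Write $K(s)=\mathbb P(V\ge s)$ for almost every $s$, with $V\in[0,1]$, and integrate out $y'$. Under $P(z,\cdot)$, the $\mu''$-density of $y''$ is then, up to bounded factors, proportional to
$$\bar K(x)=\mathbb E\,(V^2-x^2/h^2)_+^{q/2},\qquad x=|y''-z''|.$$
Clearly $\bar K(x)\le e^{-tx^2/2}$. If $tx^2\le\ell^{5/4}$, restricting to $V\ge1-1/q$ gives
$$\bar K(x)\ge\frac cq\Big(1-\frac{2+tx^2}q\Big)^{q/2}\ge h^{o(1)}e^{-tx^2/2}.$$
On this event, the law of $y''$ therefore dominates $h^{o(1)}G_t''(z'',\cdot)$.

Under $\mu''(dz'')G_t''(z'',dy'')$, the variable $tx^2$ is a weighted chi-square sum with weights at most $2\rho_k$. As $t\lambda_{q+1}=O(\ell^4)$, we have $\sum_{k>q}\rho_k=O(\ell\log\ell)$. Thus $\{tx^2>\ell^{5/4}\}$ has negligible probability.

Let $\gamma$ be the factor of $\gamma_t$ that depends on $y''$. Since $\sum v_k=O(\ell)$, (6) gives $\gamma\le h^{-C}$. Since $v_k\le1/(2q^2)$ for $k\le q$, (7) gives $\|\gamma\|=h^{-\Theta/a^2+o(1)}$. We conclude that
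$$\int S\gamma(z',z'')\,\mu''(dz'')\ge h^{o(1)}\|\gamma\|^2\quad\text{uniformly in }z'\in\Omega'. \tag{8}$$

*Step 3: the test function.* Let $\Xi_s=\{x\in\mathbb R:\operatorname{dist}(x/(4h),2\pi\mathbb Z)\le s\}$, and take
$$m(z)=\tfrac12h^\kappa\cos\frac{z_1}{4h},\qquad f(y)=1\{y_1\in\Xi_{1/2}\}\,\gamma(y'').$$
Then (H4) holds. We have $Sf=S\gamma$ when $z_1\in\Xi_{1/4}$, an event of probability bounded below, and $Sf=0$ unless $z_1\in\Xi_{3/4}$. With $u=y_1-z_1$,
$$b(z)=\frac{h^\kappa}2\Big[\cos\frac{z_1}{4h}\,\mathbb E_z\Big(1-\cos\frac u{4h}\Big)+\sin\frac{z_1}{4h}\,\mathbb E_z\sin\frac u{4h}\Big].$$
On $\Omega\cap\Omega'\cap\{z_1\in\Xi_{3/4}\}$, the first term in brackets is at least $cJ^{-4}$ by Lemma 5. The second is $O(\ell h)$ by (3).

The complement of $\Omega\cap\Omega'$ contributes negligibly to the integrals, so (8) gives $\langle b,Sf\rangle\ge h^{\kappa+o(1)}\|\gamma\|^2$. Also $|\langle b,f\rangle|\le h^\kappa$ and $\|f\|\le\|\gamma\|$. By Lemma 3(b), $R_n/h^{\kappa-\Theta/a^2+s}\to\infty$ in probability for every $s>0$. Lemma 2(c) completes the proof. ∎

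### Proof of Theorem 3

*Step 1: construction of $A$.* Put $h_l=2^{-l}$, $\omega_l=e^{-4H(h_l)}$ and
$$s_l=\frac{\eta}{2l^2\log(1+1/\omega_l)}.$$
For $0\le p\le1$, let $D_{p,l}(z)=\int K_{h_l}(z,y)p(y)\mu(dy)$, and define
$$\Phi(p)=\int p\,d\mu-\sum_ls_l\int\log\Big(1+\frac{D_{p,l}}{\omega_l}\Big)d\mu,\qquad\Psi_p(y)=\sum_ls_l\int\frac{K_{h_l}(z,y)}{\omega_l+D_{p,l}(z)}\mu(dz).$$
The set $\{0\le p\le1\}$ is weakly sequentially compact in $L^2(\mu)$. By dominated convergence, $\Phi$ is weakly sequentially continuous, so it has a maximizer $p$.

Let $p'=1\{\Psi_p\le1\}$. Both $\int\Psi_pp'\,d\mu$ and $\int\Psi_pp\,d\mu\le\sum s_l$ are finite. Concavity of the logarithm gives
$$0\ge\Phi(p')-\Phi(p)\ge\int(1-\Psi_p)(p'-p)\,d\mu .$$
The integrand is nonnegative. Thus $p'$ is also a maximizer, and every maximizer $p$ vanishes almost everywhere on $\{\Psi_p>1\}$.

Write $p'=1_A$. Applying the last conclusion to $p'$ shows that $\Psi_{1_A}\le1$ almost everywhere on $A$. Moreover,
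$$\mu(A)\ge\Phi(1_A)\ge\Phi(1)\ge1-\eta.$$
For the mechanism $1_A$ and $h=h_l$, we obtain
$$\Gamma\le1/s_l\le C\ell^2H\quad\text{almost everywhere on }A. \tag{9}$$

*Step 2: part (a).* The Cauchy–Schwarz inequality gives
$$\Gamma_b(y)^2\le\Gamma(y)\int\frac{K_h(z,y)b(z)^2}{\omega+D(z)}\mu_p(dz).$$
Integrating in $y$ yields
$$\|\Gamma_b\|^2\le C\ell^2H\,\|b\|^2. \tag{10}$$
Since $|b|\le h^\kappa$, Lemmas 2 and 3 prove (a).

*Step 3: a symmetric coupling.* For (b) we must improve the bound on $\|b\|$. Put $L=h^{-2/(\alpha-1)}$ and $\Delta=\ell\sqrt L$.

For $t>0$, define $r_k\in(0,1)$ by $r_k/(1-r_k^2)=t\lambda_k$. Let $\Pi_t$ be the Gaussian law of $(z,y)$ with both marginals $\mu$ and independent coordinate pairs of correlations $r_k$. This is the known entropic transport coupling of a Gaussian law with itself (see [18]). Multiplying the bivariate densities shows that its density with respect to $\mu\otimes\mu$ is
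$$\pi_t(z,y)=e^{U(z)+U(y)-t|z-y|^2/2},\qquad U(z)=\sum_k\Big[\frac{r_kz_k^2}{2\lambda_k(1+r_k)}-\frac14\log(1-r_k^2)\Big].$$

Under $\Pi_t$, $t|z-y|^2$ is a chi-square sum with weights $2r_k/(1+r_k)\le1$. Its mean $M(t)$ is continuous in $t$, and $M(t)\asymp t^{1/\alpha}$ for $t\ge1$. We can therefore choose $t\asymp L^\alpha=L/h^2$ with $th^2=M(t)+2\Delta$.

Let $\bar U=\int U\,d\mu$. By Bernstein's inequality, each of the events
$$\mathcal U=\{y:|U(y)-\bar U|\le\Delta\},\qquad\mathcal S=\{(z,y):\Delta\le t(h^2-|z-y|^2)\le3\Delta\}$$
fails with probability at most $2e^{-c\ell^2}$, which is negligible.

Let $A_0$ consist of the $z\in A$ for which $\Pi_t(\{y\in A\cap\mathcal U\}\cap\mathcal S\mid z)<e^{-\Delta}$. Since $r_k\ge0$, the variables $z$ and $y$ can be realized as conditionally i.i.d. Jensen's inequality then gives
$$\mu(A_0)^2\le\Pi_t(A_0\times A_0)\le e^{-\Delta}+\mu(\mathcal U^c)+\Pi_t(\mathcal S^c).$$
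Thus $\mu(A_0)$ is negligible.

*Step 4: comparison with the kernel weights.* Write $\pi_0(z)=e^{U(z)+\bar U-th^2/2}$. On $\mathcal S\cap\{y\in\mathcal U\}$ we have $K_h\ge c/L$ and $\pi_t\le\pi_0e^{5\Delta/2}$. Hence
$$D(z)\ge\frac{c\,e^{-7\Delta/2}}{L\,\pi_0(z)},\qquad z\in A\setminus A_0.$$
For $y\in\mathcal U\cap B(z,h)$ we have $\pi_t\ge\pi_0e^{-\Delta}$. The measure $\Pi(dz,dy)=\mu_p(dz)P(z,dy)$ therefore satisfies
$$\Pi\le e^{5\Delta}\,\Pi_t\quad\text{on }(A\setminus A_0)\times\mathcal U. \tag{11}$$
The remaining $\Pi$-mass is at most
$$\mu(A_0)+\mu_p\{D\le\omega\}+2\int_{A\setminus\mathcal U}\Gamma\,d\mu.$$
This is negligible by Lemma 1(a) and (9).

Under $\Pi_t$, the difference $z-y$ is independent of $z+y$ and has covariance at most $I/t$. Given $z+y$, the increment $m(z)-m(y)$ is an odd 1-Lipschitz function of $z-y$. Gaussian concentration yields
$$\Pi_t\{|m(z)-m(y)|^2>12\Delta/t\}\le2e^{-6\Delta}.$$
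Under $\Pi$ the increment is at most $h$ in absolute value. Together with (11), this gives
$$\|b\|^2\le\int|m(z)-m(y)|^2d\Pi\le Ch^2\ell L^{-1/2}.$$
By (10) and Lemma 4, $\|\Gamma_b\|^2\le C\ell^3h^{2-1/(\alpha-1)}$. This tends to zero when $\alpha>3/2$, and Lemmas 2 and 3 prove (b). ∎

## 6. Computational aspects

The set $A$ depends on $\mu$, but its construction has a simple sample version. Choose $\eta\in(0,\bar p)$ and start from the observed sites. While some column of $W$ sums to more than $1+(\log n)/\eta$, discard the first such site and recompute $W$. Let $\tilde\beta$ be the estimator (1) computed on the remaining sites.

**Proposition.** *Under (H1)–(H5), the rule discards at most $\eta n$ sites. For fixed $\eta$,*
$$\sqrt n\,|\tilde\beta-\beta|=O_P\big(1+h^\kappa\sqrt{\log n}\big).$$
*If $\eta=\eta_n\to0$ and $h^{2\kappa}(\log n)/\eta_n\to0$, then $\tilde\beta$ satisfies (2), with the original $\bar p$.*

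**Proof.** The quantity $\sum_{i\in\mathcal O}\log g_i$ always lies in $[0,n\log n]$. Discarding site $j$ decreases it by at least
$$\sum_{i\ne j}-\log(1-w_{ij})\ge\sum_iw_{ij}-1>\frac{\log n}\eta.$$
This bounds the number of steps.

At termination the column sums total at most $n$, and each is at most $1+(\log n)/\eta$. Since $Q\mathbf m=\hat b-W^T\hat b$ with $|\hat b_i|\le h^\kappa$,
$$R_n\le h^\kappa\big(1+\sqrt{1+(\log n)/\eta}\big).$$
The final set depends only on $(Z,\delta)$, so Lemma 2 applies. ∎

In the Brownian example, any fixed $\eta$ gives the root-$n$ rate. The rule uses no knowledge of $\mu$ and does not need a dyadic bandwidth.

## 7. Conclusion

Even when the scalar covariates are independent of the curves, the kernel SFPLR estimator can lose its root-$n$ rate through variance alone. For Gaussian curves, the transition occurs when the dyadic eigenvalue counts grow linearly. For Brownian curves and Lipschitz components, a fixed MAR mechanism with an arbitrarily small missing rate restores the normal limit along admissible dyadic bandwidths.

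These results are asymptotic. The exponent $c$ supplied by our proof is small, and we have not studied the effect numerically. The boundary case $\kappa a^2=\Theta$, bandwidths smaller than (H5) allows, and the range $\alpha\le3/2$ in Theorem 3(b) remain open.

## References

1. Aneiros-Pérez, G.; Vieu, P. Semi-functional partial linear regression. *Stat. Probab. Lett.* **2006**, *76*, 1102–1110.
2. Robinson, P.M. Root-N-consistent semiparametric regression. *Econometrica* **1988**, *56*, 931–954.
3. Speckman, P. Kernel smoothing in partial linear models. *J. R. Stat. Soc. B* **1988**, *50*, 413–436.
4. Ling, N.; Kan, R.; Vieu, P.; Meng, S. Semi-functional partially linear regression model with responses missing at random. *Metrika* **2019**, *82*, 39–70.
5. Benallou, M.; Attouch, M.K.; Benchikh, T.; Fetitah, O. Asymptotic results of semi-functional partial linear regression estimate under functional spatial dependency. *Commun. Stat. Theory Methods* **2021**, *51*.
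6. Benchikh, T.; Almanjahie, I.M.; Fetitah, O.; Attouch, M.K. Nonparametric partial linear estimation for spatial functional data with missing at-random. *Preprints* **2023**, doi:10.20944/preprints202312.0496.v1.
7. Koul, H.L.; Müller, U.U.; Schick, A. The transfer principle: a tool for complete case analysis. *Ann. Statist.* **2012**, *40*, 3031–3049.
8. Stone, C.J. Consistent nonparametric regression. *Ann. Statist.* **1977**, *5*, 595–620.
9. Abadie, A.; Imbens, G.W. Large sample properties of matching estimators for average treatment effects. *Econometrica* **2006**, *74*, 235–267.
10. Radovanović, M.; Nanopoulos, A.; Ivanović, M. Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* **2010**, *11*, 2487–2531.
11. Aldaz, J.M. Boundedness of averaging operators on geometrically doubling metric spaces. arXiv:1710.04233, **2017**.
12. Györfi, L.; Pestov, V.G.; Walk, H.; Weiss, R. On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896, **2026**.
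13. Preiss, D. Gaussian measures and the density theorem. *Comment. Math. Univ. Carolin.* **1981**, *22*, 181–193.
14. Wang, Z.; Yu, J.; Zhang, F.; Zhang, X.; Zhao, S. The Lebesgue differentiation theorem in infinite dimensions. arXiv:2612.15441, **2026**.
15. Crump, R.K.; Hotz, V.J.; Imbens, G.W.; Mitnik, O.A. Dealing with limited overlap in estimation of average treatment effects. *Biometrika* **2009**, *96*, 187–199.
16. Bogachev, V.I. *Gaussian Measures*. American Mathematical Society, Providence, 1998.
17. Rudelson, M.; Vershynin, R. Small ball probabilities for linear images of high-dimensional distributions. *Int. Math. Res. Not.* **2015**, 9594–9617.
18. Janati, H.; Muzellec, B.; Peyré, G.; Cuturi, M. Entropic optimal transport between unbalanced Gaussian measures has a closed form. *Adv. Neural Inf. Process. Syst.* **2020**, *33*.
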